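# Can Zeroth-Order Frank-Wolfe Methods Be Accelerated in Every Norm?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Frank-Wolfe method works in any norm, but in some norms no first-order method can accelerate it. We show that this obstruction disappears when cost is measured in function values. Consider an average of $n$ functions that are $L$-smooth and $\ell$-weakly convex on $\mathbb R^d$ in an arbitrary known norm, and a convex feasible set of diameter $D$. Function values are exact and may be queried outside the feasible set. With initial gap $\Delta$, our method reaches expected Frank-Wolfe gap $\epsilon\le LD^2$ using
$$\tilde O\Big(d\Big[n+\sqrt{nLD^2/\epsilon}+(n\ell+\sqrt{nL\ell})\,\Delta D^2/\epsilon^2\Big]\Big)$$
function values in expectation and $O(LD^2/\epsilon+L\Delta D^2/\epsilon^2)$ linear minimizations. The hidden constants do not depend on the norm. In contrast, for convex components in the $\ell_\infty$ norm and large dimension, every first-order method needs $\tilde\Omega(nLD^2/\epsilon)$ gradients. The zeroth-order complexity is then polynomially smaller than $d$ times the first-order complexity. For one convex function and $LD^2/\epsilon\le d^2$, our query bound is optimal up to logarithms in the worst case over norms, by a known Euclidean lower bound. We count oracle calls only.

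## 1. Introduction

We study the constrained finite-sum problem
$$\min_{x\in\Omega}F(x)=\frac1n\sum_{i=1}^nf_i(x),\tag{1}$$
where $\Omega\subset\mathbb R^d$ is compact and convex, and the $f_i$ are smooth, possibly non-convex, and available only through their values. An example is a targeted black-box attack with a softened margin loss:
$$\min_{\|x\|_\infty\le s}\ \frac1n\sum_{i=1}^n\tau\log\sum_j\exp\big(h_{ij}(x)/\tau\big).\tag{2}$$
Here $h_{ij}(x)$ is the margin of class $j$ over the target class on the $i$-th perturbed input. The natural norm for this problem is $\ell_\infty$.

The Frank-Wolfe method is well suited to such problems. It accesses $\Omega$ by linear minimization, and its guarantees hold in any norm. It takes $O(LD^2/\epsilon)$ iterations for convex objectives (Jaggi, 2013), and an additional $O(L\Delta D^2/\epsilon^2)$ for non-convex ones (Lacoste-Julien, 2016). Conditional gradient sliding (Lan & Zhou, 2016) lowers the number of gradients in the convex case to $O(\sqrt{LD^2/\epsilon})$, but relies on Euclidean geometry. In other norms, acceleration depends on a regularity constant of the space (d'Aspremont et al., 2018). On a high-dimensional cube it is impossible, up to a logarithm (Guzmán & Nemirovski, 2015).

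Zeroth-order Frank-Wolfe methods were analyzed by Balasubramanian & Ghadimi (2018) and Sahu et al. (2019). Gao & Huang (2020) obtained $O(d\sqrt n/\epsilon^2)$ queries for (1) with their method FZFW. Wei et al. (2021) gave an accelerated method for convex components. These results are Euclidean.

Gao and Huang are guided by the principle that zeroth-order complexity should be about $d$ times first-order complexity. They also use it in reverse, taking a good zeroth-order bound as evidence that a first-order method can be improved. Recent lower bounds confirm the principle for several Euclidean classes (Dorn et al., 2026; Xia & Yuan, 2026; Zhang et al., 2026).

Outside Euclidean geometry, the principle predicts that function values cannot give acceleration at a price of only $d$. The general bounds we know of agree with this prediction. Accelerated random search (Nesterov & Spokoiny, 2017; Gorbunov et al., 2022) can be run after passing to a Euclidean norm, but this costs a further factor of up to $\sqrt d$. Better results are known under extra structure, such as a small Hessian trace (Yue et al., 2023) or an explicit $\ell_\infty$ regression objective (Sidford & Tian, 2018).

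This raises the question: *must zeroth-order methods inherit the geometric obstructions of first-order methods?* We show that, for acceleration and variance reduction, they need not. Tables 1 and 2 compare the bounds. Under Assumptions 1 and 2 below, our contributions are as follows.

- For convex components, we give a Frank-Wolfe method using $\tilde O(nd+d\sqrt{nLD^2/\epsilon})$ function values and $O(LD^2/\epsilon)$ linear minimizations in every norm.
- For weakly convex components, we obtain the Frank-Wolfe gap bound in the abstract. Its leading coefficient is $\tilde O(d)$ times that of the accelerated Euclidean first-order method of Lan & Yang (2019).
- We extend the known $\ell_\infty$ lower bound to finite sums. In large dimension, $\tilde\Omega(nLD^2/\epsilon)$ component gradients are necessary, so our bounds cannot be obtained by running a first-order method on coordinate-wise gradient estimates.

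*Table 1. Function queries for convex components in an arbitrary norm. Here $Q=LD^2/\epsilon$, and logarithms are omitted.*

| Method | Queries |
|---|---|
| Frank-Wolfe with coordinate-wise differences | $ndQ$ |
| Wei et al. (2021), after a change of norm | $nd+d^{3/2}\sqrt{nQ}$ |
| Cutting planes with coordinate-wise differences | $nd^2$ |
| SZFW (this work) | $nd+d\sqrt{nQ}$ |

*Table 2. Coefficient of $\Delta D^2/\epsilon^2$ in the query bound for the Frank-Wolfe gap. Logarithms are omitted.*

| Method | Norm | Coefficient |
|---|---|---|
| Frank-Wolfe with coordinate-wise differences | any | $ndL$ |
| FZFW with tuned step size | Euclidean | $d\sqrt nL$ |
| FZFW after a change of norm | any | $d^2\sqrt nL$ |
| NSZFW (this work) | any | $d(n\ell+\sqrt{nL\ell})$ |

## 2. Preliminaries

Throughout, $\|\cdot\|$ is an arbitrary norm on $\mathbb R^d$, $\|\cdot\|_*$ is its dual, $|\cdot|$ is the Euclidean norm, and $\xi\sim N(0,I_d)$.

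**Assumption 1.** *Each $f_i:\mathbb R^d\to\mathbb R$ is differentiable. For some $L>0$ and $0\le\ell\le L$, and all $x,y\in\mathbb R^d$,*
$$-\frac\ell2\|y-x\|^2\le f_i(y)-f_i(x)-\langle\nabla f_i(x),y-x\rangle\le\frac L2\|y-x\|^2.\tag{3}$$

The case $\ell=0$ is convex, and $\ell=L$ covers all $L$-smooth components.

**Assumption 2.** *The set $\Omega$ is compact and convex, with diameter at most $D>0$ in $\|\cdot\|$. A point $x_0\in\Omega$ is given.*

We write $F^*=\min_\Omega F$ and let $\Delta>0$ be an upper bound on $F(x_0)-F^*$. The norm and the constants $L,\ell,D,\Delta$ are known.

**Convergence Criterion.** We use the error $F(x)-F^*$ and the Frank-Wolfe gap
$$\mathcal G(x)=\max_{u\in\Omega}\langle\nabla F(x),x-u\rangle.$$

**Oracle Model.**

- A function query (FQO) returns $f_i(x)$ for a chosen $i$ and $x\in\mathbb R^d$.
- A first-order query (IFO) returns $f_i(x)$ and $\nabla f_i(x)$.
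- The linear oracle returns $\mathrm{LO}(\theta)\in\arg\max_{u\in\Omega}\langle\theta,u\rangle$.

Other computation is not counted. This includes the change of variables (4) and the gradient of the penalty (7), which depend only on the norm. The notation $\tilde O$ hides logarithms of $d$ and $LD^2/\epsilon$.

**Choice of Coordinates.** The assumptions and criteria are preserved by a linear change of variables if the norm is transformed with it. By a classical theorem (Lemma 1), we may therefore assume
$$\mathbb E\|\xi\|^4=1,\qquad\kappa:=\mathbb E\|\xi\|_*=O(d\log(d+1)).\tag{4}$$

## 3. Accelerated Zeroth-Order Methods in an Arbitrary Norm

### 3.1. Zeroth-Order Gradient Estimator

We use central differences. By (3),
$$\hat\partial_vf_i(y)=\frac{f_i(y+\mu v)-f_i(y-\mu v)}{2\mu}\quad\text{satisfies}\quad|\hat\partial_vf_i(y)-\langle\nabla f_i(y),v\rangle|\le\frac{L\mu}2\|v\|^2.$$
Let $N(v)=\max\{|v|,\|v\|,\|v\|_*\}$. Given a tolerance $\zeta>0$, we take $\mu=\zeta/(dLN(v)^3)$. Then
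$$N\big(\hat\partial_vf_i(y)\,v-\langle\nabla f_i(y),v\rangle v\big)\le\zeta/d.\tag{5}$$
In particular, the coordinate-wise estimator $\hat\nabla f_i(y)=\sum_j\hat\partial_{e_j}f_i(y)e_j$ has error at most $\zeta$ and costs $2d$ queries.

Our method computes such full gradients only logarithmically often. In between, it keeps a prediction $p_i$ of each component gradient and measures the residual $r_i$ in random directions. The noise of this measurement is governed by $|r_i|^2$, whereas smoothness controls $\|r_i\|_*^2$. Converting between the two can lose a factor of order $d$.

We avoid the conversion by giving each component a *slack* $w_i\in\mathbb R^d$. For fixed vectors $c_i$ and $\Lambda=144L$, define
$$H(y,W)=\frac1n\sum_{i=1}^n\Big[f_i(y+w_i)-\langle c_i,w_i\rangle+\Lambda\psi(w_i)\Big],\tag{6}$$
$$\psi(w)=\inf_{\tau>0}\frac{\mathbb E\|w+\tau\xi\|^4}{\tau^2}.\tag{7}$$
By Lemmas 2 and 3, $\psi$ is convex, differentiable and comparable to $\|w\|^2$. Its curvature in a Gaussian direction is bounded on average by an absolute constant. Set
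$$p_i=c_i-\Lambda\nabla\psi(w_i),\qquad r_i=\nabla f_i(y+w_i)-p_i,\qquad V=\frac1n\sum_i|r_i|^2.$$

The key fact is that $r_i=n\nabla_{w_i}H$. The prediction error is itself a gradient of $H$, so whenever the estimator is noisy, a random step in the slacks decreases $H$ by a proportional amount.

A *probe* at $(y,W)$ draws $i$ uniformly and a fresh $\xi$, and uses two queries to return
$$\hat u=\big(\hat\partial_\xi f_i(y+w_i)-\langle p_i,\xi\rangle\big)\xi.$$
By (5), $N(\hat u-u)\le\zeta$, where $u=\langle r_i,\xi\rangle\xi$ is the *exact probe*.

### 3.2. Slack Zeroth-Order Frank-Wolfe Method

Algorithm 1 is one stage of the method, and Algorithm 2 runs stages of doubling length. All random draws are independent.

> **Algorithm 1** $\mathrm{Stage}(\tilde x,T)$
>
> Set $\gamma=\dfrac1{2\cdot10^7L}$, $\ \sigma=\dfrac{LD}\kappa$, $\ b=\kappa\sqrt{\dfrac{11n}{\gamma LT}}$, $\ \zeta=\dfrac{LD}{T(1+b)}$.
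>
> Set $c_i=\hat\nabla f_i(\tilde x)$ and $w_i=0$ for all $i$. Set $y_0=\tilde x$ and $\theta_0=0$.
>
> For $t=1,\dots,15T$:
>
> 1. Draw $J\ge0$ with $\Pr[J=j]=b^j/(1+b)^{j+1}$. Repeat $J$ times: probe at $(y_{t-1},W)$ and set $w_i\leftarrow w_i-\gamma\hat u$ for the sampled $i$.
> 2. Keep $W$ fixed. In each of $\lceil b\rceil$ slots, probe with probability $b/\lceil b\rceil$. Set $\hat v_t=\frac1n\sum_ip_i+\frac1b\sum\hat u$, summing over these probes.
> 3. Set $\theta_t=\theta_{t-1}-\hat v_t$ and $z_t=\mathrm{LO}(\theta_t+\sigma\xi_t)$.
> 4. With $\alpha_t=1/(T+t)$, set $y_t=(1-\alpha_t)y_{t-1}+\alpha_tz_t$ and $W\leftarrow(1-\alpha_t)W$.
>
> Return $y_{15T}$.

> **Algorithm 2** Slack Zeroth-Order Frank-Wolfe (SZFW)
>
> Input: $\Omega$, $D$, $x_0$ and an integer $S\ge0$.
>
> Set $\tilde x_0=\mathrm{LO}(-\frac1n\sum_i\hat\nabla f_i(x_0))$, using tolerance $\zeta=LD$.
>
> For $s=1,\dots,S$, set $\tilde x_s=\mathrm{Stage}(\tilde x_{s-1},2^{s+2})$. Return $\tilde x_S$.

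Several ingredients are known. Step 3 is follow-the-perturbed-leader (Kalai & Vempala, 2005), analyzed by Gaussian smoothing as in Abernethy et al. (2014). Hazan & Minasyan (2020) use perturbed leaders for projection-free learning, and Lan (2013) combines Frank-Wolfe with dual averaging. Stored gradient predictions appear in SAGA (Defazio et al., 2014) and SEGA (Hanzely et al., 2018). Paying for variance with a descent step is the mechanism of accelerated random search (Nesterov & Spokoiny, 2017). The new element is the construction (6)–(7), which makes that mechanism work for constrained finite sums in every norm.

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 2 returns $\tilde x_S\in\Omega$ with*
$$\mathbb E[F(\tilde x_S)]-F^*\le2^{1-S}LD^2+2\ell D^2.$$
*It uses $O(2^S)$ LO calls and $O\big(nd(S+1)+\kappa\sqrt{n2^S}\big)$ function queries in expectation.*

*Proof sketch.* Step 1 decreases $H$ by $\gamma bV/(2n)$ in expectation, and this decrease enters the analysis with weight at least $T$. The noise in Step 2 adds $11\kappa DV/(2\sigma b)$ to the regret of Step 3. The choice of $b$ makes the first term cancel the second, so no bound on $V$ is needed. What remains is the usual Frank-Wolfe error. Section 6.1 gives the full proof. □

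**Corollary 1.** *If also $\ell=0$ and $0<\epsilon\le LD^2$, then SZFW reaches expected error $\epsilon$ with $O(LD^2/\epsilon)$ LO calls. Its expected number of function queries is*
$$O\Big(nd\log\frac{2LD^2}\epsilon+d\log(d+1)\sqrt{\frac{nLD^2}\epsilon}\Big).$$

*Proof.* Take $S=\lceil\log_2(2LD^2/\epsilon)\rceil$ and use (4). □

**Remark 1.** Dorn et al. (2026) prove that randomized algorithms need $\Omega(d\min\{d,\sqrt{LR^2/\epsilon}\})$ exact values for Euclidean $L$-smooth convex quadratics at radius $R$. Thus, for $n=1$ and $LD^2/\epsilon\le d^2$, a bound valid in all norms can improve Corollary 1 only by logarithms. The LO count matches the lower bound $\Omega(\min\{d,LD^2/\epsilon\})$ for methods that output convex combinations of LO answers, when $d\ge LD^2/\epsilon$ (Jaggi, 2013; Lan, 2013).

### 3.3. Slack Zeroth-Order Frank-Wolfe Method for Non-Convex Problems

A standard way to exploit weak convexity is to add a strongly convex regularizer. In a general norm, every such regularizer may have a range that grows with $d$. We instead shrink the feasible set until the term $2\ell D^2$ in Theorem 1 is harmless. For $x\in\Omega$ and $0<\rho\le1$, let
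$$\Omega_\rho(x)=(1-\rho)x+\rho\,\Omega.$$
These sets are used in contracting-point methods (Doikov & Nesterov, 2023). Ghadimi & Lan (2016) likewise use boundedness to control the effect of non-convexity on an accelerated method.

Let $\mathrm{Solve}(x,\rho,\eta)$ run Algorithm 2 on $\Omega_\rho(x)$ from $x$, with diameter $\rho D$ and the least $S\ge0$ such that $2^S\ge4L\rho D^2/\eta$. An LO call for $\Omega_\rho(x)$ is one LO call for $\Omega$.

> **Algorithm 3** Non-Convex SZFW (NSZFW)
>
> Set $\eta=\epsilon/4$ and $\rho_0=\min\{1,\eta/(4\ell D^2)\}$, with $\rho_0=1$ if $\ell=0$.
>
> 1. If $\rho_0=1$, set $\bar x_0=\mathrm{Solve}(x_0,1,\eta)$. Otherwise let $K=\lceil\Delta/(\rho_0\eta)\rceil$, compute $x_{k+1}=\mathrm{Solve}(x_k,\rho_0,\eta)$ for $0\le k<K$, and draw $\bar x_0$ uniformly from $x_0,\dots,x_{K-1}$.
> 2. Let $\rho_j=2^{-j}\rho_0$, and let $M\ge0$ be least with $L\rho_MD^2\le\eta$. For $j=1,\dots,M$, let $\bar x_j$ be either $\bar x_{j-1}$ or $\mathrm{Solve}(\bar x_{j-1},\rho_j,2^{-j/2}\eta)$, each with probability $1/2$.
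>
> Return $\bar x_M$.

**Theorem 2.** *Under Assumptions 1 and 2, for $0<\epsilon\le LD^2$, Algorithm 3 returns $\bar x_M\in\Omega$ with $\mathbb E[\mathcal G(\bar x_M)]\le\epsilon$. It uses $O(LD^2/\epsilon+L\Delta D^2/\epsilon^2)$ LO calls, and its expected number of function queries is*
$$\tilde O\Big(nd+d\sqrt{\frac{nLD^2}\epsilon}+d\big(n\ell+\sqrt{nL\ell}\big)\frac{\Delta D^2}{\epsilon^2}\Big).$$

*Proof sketch.* Step 1 finds a point from which $F$ can decrease by only $O(\epsilon\rho_0)$ within the contracted set, in expectation. Step 2 halves the radius while nearly preserving the possible decrease per unit radius. At the last radius, this quantity is within $O(\epsilon)$ of the Frank-Wolfe gap. Section 6.2 gives the full proof. □

**Remark 2.** In the Euclidean norm, the leading term improves on FZFW when $\ell\ll L/\sqrt n$, up to logarithms. For larger $\ell$ in that norm, we claim no improvement.

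### 3.4. A Lower Bound for First-Order Methods

The bounds above have no first-order counterpart. The next theorem is a finite-sum version of the constructions of Guzmán & Nemirovski (2015) and Diakonikolas & Guzmán (2020).

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $n,T$ be positive integers and $d\ge CnT^3\log(2nT)$. Take the $\ell_\infty$ norm, $\Omega=[-1,1]^d$, $\ell=0$ and $L=CT\log d$. For every randomized algorithm making at most $nT/4$ IFO calls, some instance satisfying Assumption 1 forces its output $\hat x\in\Omega$ to have $\mathbb E[F(\hat x)]-F^*>1/3$.*

The proof is in Section 6.3.

**Remark 3.** With $Q=LD^2/\epsilon$, this class requires $\Omega(nQ/\log d)$ gradients, while $\tilde O(d(n+\sqrt{nQ}))$ function values suffice. So $d$ times the first-order complexity exceeds the zeroth-order complexity by a factor of $\tilde\Omega(\min\{Q,\sqrt{nQ}\})$. The same holds for the Frank-Wolfe gap, since $\mathcal G(x)\ge F(x)-F^*$ for convex $F$.

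## 4. Examples

This work is theoretical, and we report no experiments. We illustrate the bounds in three settings.

**Adversarial perturbations.** Suppose that each $h_{ij}$ in (2) is $G$-Lipschitz and $B$-smooth on $\mathbb R^d$ in $\ell_\infty$. Then Assumption 1 holds with $\ell=B$ and $L=B+G^2/\tau$. The leading term of Theorem 2 grows as $\tau^{-1/2}$ when $\tau\to0$, whereas the other bounds in Table 2 grow as $\tau^{-1}$. A scalar rescaling gives (4) with $\kappa=O(d\sqrt{\log(d+1)})$.

**Matrix problems.** For the spectral or nuclear norm on $k\times k$ matrices, a scalar rescaling gives $\kappa=O(k^2)=O(d)$. The factor $\log(d+1)$ in Corollary 1 then disappears.

**Affine invariance.** If $\Omega$ has nonempty interior, one may use the norm with unit ball $\Omega-\Omega$. Then $D=1$, and every parameter in our bounds is affine invariant.

## 5. Conclusion

For smooth finite sums with convex or weakly convex components, a zeroth-order Frank-Wolfe method attains $\tilde O(d)$ times the accelerated Euclidean rate in every norm. First-order methods cannot attain that Euclidean rate on the cube. Our analysis uses queries outside $\Omega$ and does not optimize constants or running time. We have not shown that the joint dependence on $d$, $n$ and $\ell$ is optimal.

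## 6. Supplemental Materials

The lemmas used below are stated in Section 6.4.

### 6.1. Proof of Theorem 1

The algorithm commutes with translations, so assume that $0$ minimizes $F$ over $\Omega$. Then $\|z\|\le D$ for $z\in\Omega$. Write $e(x)=F(x)-F^*$.

We first analyze one stage. Let $H_t$ be the value of $H$ after iteration $t$, so $H_0=F(\tilde x)$. Let $H_t'$, $V_t$ and $g_t$ be the values of $H$, $V$ and $\nabla_yH$ after Step 1 of iteration $t$. Thus $g_t=\frac1n\sum_i(p_i+r_i)$.

**Comparing $H$ with $F$.** By (3) and $\psi(w)\ge\|w\|^2$,
$$H(y,W)\ge F(y)+\frac1n\sum_i\Big[\langle\nabla f_i(y)-c_i,w_i\rangle+\frac\Lambda2\|w_i\|^2\Big]\ge F(y)-\frac1{2\Lambda n}\sum_i\|\nabla f_i(y)-c_i\|_*^2.\tag{8}$$
In particular, for $y\in\Omega$, $H$ is bounded below and grows quadratically in $W$. The gradients grow at most linearly, so the inequalities below show inductively that all the expectations involved are finite.

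Let $q_i(x)=f_i(x)-f_i(0)-\langle\nabla f_i(0),x\rangle$. For $y\in\Omega$ and any $h$, (3) gives
$$-\ell D^2-L\|h\|^2\le q_i(y+h)\le q_i(y)+\langle\nabla q_i(y),h\rangle+\frac L2\|h\|^2.$$
Optimizing over $h$ yields $\|\nabla q_i(y)\|_*^2\le6L(q_i(y)+\ell D^2)$. Optimality of $0$ gives $\langle\nabla F(0),y\rangle\ge0$, so
$$\frac1n\sum_i\|\nabla f_i(y)-\nabla f_i(0)\|_*^2\le6L\big(e(y)+\ell D^2\big).$$
Apply this at $y$ and at $\tilde x$, and use $\|c_i-\nabla f_i(\tilde x)\|_*\le\zeta$. Since $\Lambda=144L$ and $\zeta\le LD/T$, (8) becomes
$$F(y)\le H(y,W)+\frac{e(y)+e(\tilde x)+2\ell D^2}{16}+\frac{LD^2}{96T}.\tag{9}$$

**The slack steps.** Moving $w_i$ by $h$ changes the $i$-th bracket of (6) by at most
$$P(h)=\langle r_i,h\rangle+\frac L2\|h\|^2+\Lambda\big[\psi(w_i+h)-\psi(w_i)-\langle\nabla\psi(w_i),h\rangle\big].$$
The function $P$ is convex, so
$$P(-\gamma\hat u)\le\tfrac12P(-2\gamma u)+\tfrac12P(-2\gamma(\hat u-u)).$$
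Given $i$, we have $\mathbb Eu=r_i$. Cauchy-Schwarz and (4) give $\mathbb E\|u\|^2\le\sqrt3|r_i|^2$. By Lemmas 2 and 3,
$$\tfrac12\mathbb EP(-2\gamma u)\le-\gamma|r_i|^2+(\sqrt3L+17600\Lambda)\gamma^2|r_i|^2\le-\tfrac34\gamma|r_i|^2,$$
$$\tfrac12P(-2\gamma(\hat u-u))\le\gamma\zeta|r_i|+(L+1600\pi\Lambda)\gamma^2\zeta^2\le\tfrac14\gamma|r_i|^2+2\gamma\zeta^2.$$
Averaging over $i$, one slack step changes $H$ in expectation by at most $-\gamma V/(2n)+2\gamma\zeta^2$.

Now consider the infinite sequence of slack steps, which is independent of $J$. Step $j+1$ is executed with probability $\Pr[J>j]=b\Pr[J=j]$. Summing the one-step bounds with these weights gives
$$\mathbb EH_t'\le\mathbb EH_{t-1}-\frac{\gamma b}{2n}\mathbb EV_t+2b\gamma\zeta^2.\tag{10}$$
To justify the infinite sum, stop at $\min\{J,m\}$ and let $m\to\infty$, using Fatou's lemma and the lower bound on $H$.

**The Frank-Wolfe step.** Let $a_i=y_{t-1}+w_i$ before Step 4, and let $\alpha=\alpha_t\le1/2$. Step 4 replaces $a_i$ by $a_i+\alpha(z_t-a_i)$. Use the upper bound in (3) for this move, and the lower bound between $a_i$ and $0$:
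$$f_i(a_i+\alpha(z_t-a_i))\le(1-\alpha)f_i(a_i)+\alpha f_i(0)+\alpha\langle\nabla f_i(a_i),z_t\rangle+\alpha(\ell+L\alpha)(D^2+\|w_i\|^2).$$
The linear term in (6) is multiplied by $1-\alpha$. The penalty becomes
$$(1-\alpha)^2\Lambda\psi(w_i)\le(1-\alpha)\Lambda\psi(w_i)-\tfrac12\alpha\Lambda\|w_i\|^2,$$
which absorbs the term in $\|w_i\|^2$ above. Average over $i$ and multiply by $T+t$:
$$(T+t)(H_t-F^*)\le(T+t-1)(H_t'-F^*)+\langle g_t,z_t\rangle+\ell D^2+\frac{LD^2}T.\tag{11}$$

**The linear oracle.** Let $\Phi$ be the function in Lemma 4. Conditionally on everything before $\xi_t$, the mean of $z_t$ is $\nabla\Phi(\theta_t)$. By convexity,
$$\langle g_t,\nabla\Phi(\theta_t)\rangle\le\Phi(\theta_t+g_t)-\Phi(\theta_t)=\Phi(\theta_{t-1}+g_t-\hat v_t)-\Phi(\theta_t).$$
Let $v_t$ be $\hat v_t$ with exact probes in place of computed ones. The expected number of probes in Step 2 is $b$, so $\mathbb E\|\hat v_t-v_t\|_*\le\zeta$. Replacing $\hat v_t$ by $v_t$ in the first term on the right therefore costs at most $\zeta D$.

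Condition on the state after Step 1. Then $g_t-v_t$ is a sum of $\lceil b\rceil$ independent terms $\langle Z,\xi\rangle\xi-\mathbb EZ$. Here $Z=-r_i/b$ in an active slot, and $Z=0$ otherwise, so $\mathbb E|Z|^2=V_t/(b\lceil b\rceil)$. Applying Lemma 2(c) once per slot gives
$$\mathbb E\langle g_t,z_t\rangle\le\mathbb E[\Phi(\theta_{t-1})-\Phi(\theta_t)]+\frac{11\kappa D}{2\sigma b}\mathbb EV_t+\zeta D.\tag{12}$$

**Cancellation.** The parameters satisfy
$$\frac{T\gamma b}{2n}=\frac{11\kappa D}{2\sigma b},\qquad32Tb\gamma\zeta^2\le\frac{LD^2}T,\qquad\zeta D\le\frac{LD^2}T.$$
Insert (10) and (12) into (11), and note that $T\le T+t-1\le16T$. The total coefficient of $\mathbb EV_t$ is nonpositive. Sum over $t\le15T$, using $\Phi\ge0$ and $\Phi(0)\le\sigma\kappa D=LD^2$:
$$16T\,(\mathbb EH_{15T}-F^*)\le T\,e(\tilde x)+46LD^2+15T\ell D^2.$$
Together with (9), this gives
$$\frac{15}{16}\mathbb E\,e(y_{15T})\le\frac18e(\tilde x)+\frac{3LD^2}T+\frac98\ell D^2,$$
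and hence
$$\mathbb E\,e(y_{15T})\le\frac14e(\tilde x)+\frac{4LD^2}T+\frac32\ell D^2.\tag{13}$$

**Combining the stages.** The initial LO call gives $\langle\nabla F(x_0),\tilde x_0\rangle\le LD^2$. Applying (3) from $x_0$ to $\tilde x_0$ and from $x_0$ to $0$ yields $e(\tilde x_0)\le2LD^2$. With $T=2^{s+2}$, induction on (13) gives
$$\mathbb E\,e(\tilde x_s)\le2^{1-s}LD^2+2\ell D^2.$$
A stage makes $15T$ LO calls. It uses $2nd$ queries for the $c_i$ and $30Tb=O(\kappa\sqrt{nT})$ probes in expectation. Summing over the stages completes the proof. □

### 6.2. Proof of Theorem 2

Define
$$\Gamma_\rho(x)=\frac1\rho\Big(F(x)-\min_{\Omega_\rho(x)}F\Big).$$
By Theorem 1, if $4\ell\rho D^2\le\eta'$, then $x'=\mathrm{Solve}(x,\rho,\eta')$ satisfies
$$\mathbb E[F(x')\mid x]\le F(x)-\rho\,\Gamma_\rho(x)+\rho\eta'.\tag{14}$$
Every call in Algorithm 3 meets this condition.

**Step 1.** If $\rho_0=1$, then $\Gamma_1(x)=F(x)-F^*$, and (14) gives $\mathbb E\Gamma_1(\bar x_0)\le\eta$. Otherwise, summing (14) over $k$ gives $\mathbb E\Gamma_{\rho_0}(\bar x_0)\le\Delta/(K\rho_0)+\eta$. In both cases, $\mathbb E\Gamma_{\rho_0}(\bar x_0)\le2\eta$.

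**Step 2.** Let $\rho\le1/2$ and $x'=\mathrm{Solve}(x,\rho,\eta')$. Every point of $\Omega_\rho(x')$ is a convex combination of points of $\Omega$ with weight $(1-\rho)^2\ge1-2\rho$ on $x$. Hence $\Omega_\rho(x')\subset\Omega_{2\rho}(x)$, and
$$\rho\,\Gamma_\rho(x')\le F(x')-F(x)+2\rho\,\Gamma_{2\rho}(x).$$
Combining this with (14),
$$\tfrac12\Gamma_\rho(x)+\tfrac12\mathbb E[\Gamma_\rho(x')\mid x]\le\Gamma_{2\rho}(x)+\eta'/2.$$
It follows that
$$\mathbb E\Gamma_{\rho_M}(\bar x_M)\le2\eta+\frac\eta2\sum_{j\ge1}2^{-j/2}\le\frac72\eta.$$
A Frank-Wolfe step of size $\rho$ shows that $\mathcal G(x)\le\Gamma_\rho(x)+L\rho D^2/2$. Therefore $\mathbb E\mathcal G(\bar x_M)\le4\eta=\epsilon$.

**Oracle counts.** Let
$$Q_0=\frac{L\rho_0D^2}\eta=\min\Big\{\frac{4LD^2}\epsilon,\frac L{4\ell}\Big\}\ge\frac14,\qquad Q_j=2^{-j/2}Q_0.$$
Then $M=O(\log(2+Q_0))$, and $Q_j\ge1/4$ for $j\le M$. A call at radius $\rho_j$ uses $O(Q_j)$ LO calls and $O(nd\log(2+Q_0)+\kappa\sqrt{nQ_j})$ queries in expectation.

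There are $O(1+\ell\Delta D^2/\epsilon^2)$ calls at radius $\rho_0$, and at most one at each smaller radius. The $Q_j$ decrease geometrically. The stated bounds follow from $Q_0\le4LD^2/\epsilon$, $\ell Q_0\le L/4$ and (4). □

### 6.3. Proof of Theorem 3

**The instance.** Let $\lambda=1/(4T)$ and $m=\lceil512\lambda^{-2}\ln(40nT^2)\rceil$. For large $C$, there are $nT$ disjoint blocks of $m$ coordinates. Let $v_{ij}$, for $i\le n$ and $j\le T$, have independent uniform entries $\pm1/m$ on its own block and zeros elsewhere. With $\nu=\lambda/32$ and $p=2+\ln d$, define
$$\varphi_i(x)=\max\Big\{\max_{j\le T}\big(\langle v_{ij},x\rangle-j\lambda\big),\ 2\|x\|_\infty-3\Big\},\qquad f_i(x)=\min_u\Big[\varphi_i(x+u)+\frac{\|u\|_p^2}\nu\Big].$$
Each $f_i$ is convex. The linearization error of $\|\cdot\|_p^2$ over a step $h$ is at most $(p-1)\|h\|_p^2$, and $\|h\|_\infty\le\|h\|_p\le e\|h\|_\infty$. Hence $f_i$ satisfies (3) with $\ell=0$ and upper constant $2e^2(p-1)/\nu=O(T\log d)$.

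Since $\varphi_i$ is 2-Lipschitz, the minimum may be restricted to $\|u\|_\infty\le2\nu$, and $\varphi_i-\nu\le f_i\le\varphi_i$. So the IFO answer at $x$ depends only on $\varphi_i$ within distance $\lambda/8$ of $x$. At $x=-m\sum_{i,j}v_{ij}$ every $\varphi_i$ equals $-1$, so $F^*\le-1$.

**Limited information.** Consider an ideal run in which the $k$-th query to component $i$ is answered with the pieces $j>k$ removed from $\varphi_i$. Conditionally on the history of this run, the vectors not yet used in an answer keep their original distribution. For such a vector and a point with $\|x\|_\infty\le4$ determined by the history, Hoeffding's inequality gives
$$\Pr\big[|\langle v_{ij},x\rangle|>\lambda/4\big]\le2e^{-m\lambda^2/512}.$$
Apply this to each query with the unused vectors of its component, and to the output with all unused vectors. There are at most $2nT^2$ pairs. With probability at least $0.9$, none of these events occurs.

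On this good event, the ideal and real runs coincide. Indeed, consider the $k$-th query $x$ to component $i$, with $k<T$. If $\|x\|_\infty>4$, the piece $2\|\cdot\|_\infty-3$ dominates within distance $\lambda/8$ of $x$. Otherwise, within that distance, piece $k$ is at least $-k\lambda-3\lambda/8$ and every later piece is at most $-k\lambda-5\lambda/8$. In either case, removing the later pieces does not change the answer.

**The error.** At least $3n/4$ components receive fewer than $T$ queries. For each of them $v_{iT}$ is unused, so on the good event
$$f_i(\hat x)\ge-T\lambda-\lambda/4-\nu\ge-1/3.$$
Every other component satisfies $f_i(\hat x)\ge-1-\lambda-\nu\ge-4/3$. Hence $F(\hat x)-F^*\ge5/12$ on the good event, and the expected error is at least $3/8>1/3$. Some fixed choice of the signs attains this average. □

### 6.4. Important Lemmas

**Lemma 1** (Lewis, Figiel–Tomczak-Jaegermann, Pisier; see Pisier, 1989, Chapters 2–3). *There is an absolute constant $C_0$ such that every norm on $\mathbb R^d$ admits an invertible matrix $A$ with*
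$$\big(\mathbb E\|A\xi\|^2\big)^{1/2}\big(\mathbb E\|A^{-\top}\xi\|_*^2\big)^{1/2}\le C_0\,d\log(d+1).$$

The $L^2$ and $L^4$ norms of $\|A\xi\|$ agree up to an absolute factor, by the Gaussian Kahane inequality. Substituting $x=Ax'$ and rescaling gives (4).

Call a convex function $\phi:\mathbb R^d\to\mathbb R$ *$\beta$-Gaussian-smooth* if
$$\mathbb E\phi(w+s\xi)\le\phi(w)+\beta s^2\qquad\text{for all }w\in\mathbb R^d,\ s\in\mathbb R.$$

**Lemma 2.** *A $\beta$-Gaussian-smooth function $\phi$ is differentiable and satisfies the following.*

*(a) $\phi(w+h)\le\phi(w)+\langle\nabla\phi(w),h\rangle+\pi\beta|h|^2$ for all $w,h$.*

*(b) $\mathbb E\phi(w+\langle g,\xi\rangle\xi)\le\phi(w)+\langle\nabla\phi(w),g\rangle+11\beta|g|^2$ for all $w,g$.*

*(c) If $Z$ is square integrable and independent of $\xi$, then $\mathbb E\phi(w+\langle Z,\xi\rangle\xi-\mathbb EZ)\le\phi(w)+11\beta\,\mathbb E|Z|^2$.*

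*Proof.* Let $h\ne0$ and $s=\sqrt{\pi/2}\,|h|$. Given the sign of $\langle h,\xi\rangle$, the mean of $s\xi$ is $\pm h$. Jensen's inequality gives
$$\phi(w+h)+\phi(w-h)-2\phi(w)\le\pi\beta|h|^2.$$
For any subgradient $a$ at $w$, it follows that $0\le\phi(w+h)-\phi(w)-\langle a,h\rangle\le\pi\beta|h|^2$. This proves differentiability and (a).

For $g\ne0$, write $\xi=\chi g/|g|+\xi^\perp$, with $\chi\sim N(0,1)$ independent of $\xi^\perp$. Then $\langle g,\xi\rangle\xi=\chi^2g+\chi|g|\xi^\perp$. Given $\chi$, replacing $\xi^\perp$ by a full independent Gaussian can only increase the expectation of a convex function. So for any vector $v$,
$$\begin{aligned}\mathbb E\phi(w+v+\langle g,\xi\rangle\xi)&\le\mathbb E\phi(w+v+\chi^2g)+\beta|g|^2\\&\le\phi(w)+\langle\nabla\phi(w),v+g\rangle+\pi\beta\big(|v+g|^2+2|g|^2\big)+\beta|g|^2.\end{aligned}$$
By (a), the final bound also holds for $g=0$. Note that $3\pi+1<11$. Taking $v=0$ proves (b). Taking $g=Z$ and $v=-\mathbb EZ$, and averaging, proves (c). □

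**Lemma 3.** *Under (4), the function $\psi$ in (7) is convex and 800-Gaussian-smooth. It satisfies $\psi(\alpha w)=\alpha^2\psi(w)$ for $\alpha\ge0$, and $\|w\|^2\le\psi(w)\le16\|w\|^2$.*

*Proof.* The function $(a,\tau)\mapsto(a^2/\tau)^2$ is jointly convex on $a\ge0$, $\tau>0$, and increasing in $a$. So the expression in (7) is jointly convex in $(w,\tau)$, and its infimum over $\tau$ is convex. Homogeneity follows by rescaling $\tau$.

Clearly $\psi(0)=0$. For $w\ne0$, taking $\tau=\|w\|$ gives the upper bound by Minkowski's inequality. Jensen's inequality gives $\mathbb E\|w+\tau\xi\|^4\ge\|w\|^4$. This expectation is even and convex in $w$, so it is also at least $\tau^4$. It is therefore at least $\|w\|^2\tau^2$, which gives the lower bound.

For $w\ne0$, these estimates show that the infimum is attained at some $\tau$, with $\|w\|^4/\tau^2\le16\|w\|^2$. Thus $\|w\|\le4\tau$ and $\psi(w)\le256\tau^2$.

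If $s^2\le\tau^2/2$, bound $\psi(w+s\xi)$ by using the parameter $\sqrt{\tau^2-s^2}$ in (7). The two independent Gaussian terms add up to one with parameter $\tau$, so
$$\mathbb E\psi(w+s\xi)\le\frac{\tau^2}{\tau^2-s^2}\,\psi(w)\le\psi(w)+512s^2.$$
If $s^2>\tau^2/2$ or $w=0$, then $\|w\|\le6|s|$, and
$$\mathbb E\psi(w+s\xi)\le16\,\mathbb E\|w+s\xi\|^2\le16(7s)^2\le800s^2.\qquad\square$$

**Lemma 4.** *Suppose $0\in\Omega$. Let $h_\Omega(\theta)=\max_{z\in\Omega}\langle\theta,z\rangle$ and $\Phi(\theta)=\mathbb Eh_\Omega(\theta+\sigma\xi)$. Then $\Phi$ is nonnegative, $D$-Lipschitz in $\|\cdot\|_*$, and $\kappa D/(2\sigma)$-Gaussian-smooth. Moreover, $\Phi(0)\le\sigma\kappa D$ and $\nabla\Phi(\theta)=\mathbb E\,\mathrm{LO}(\theta+\sigma\xi)$.*

*Proof.* The function $h_\Omega$ is nonnegative, sublinear and $D$-Lipschitz in $\|\cdot\|_*$, and $\mathbb Eh_\Omega(\xi)\le\kappa D$. Hence $\Phi$ is nonnegative, convex and $D$-Lipschitz, with $\Phi(0)\le\sigma\kappa D$. By sublinearity,
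$$\mathbb E\Phi(\theta+s\xi)=\mathbb Eh_\Omega\big(\theta+\sqrt{\sigma^2+s^2}\,\xi\big)\le\Phi(\theta)+\big(\sqrt{\sigma^2+s^2}-\sigma\big)\kappa D\le\Phi(\theta)+\frac{\kappa D}{2\sigma}s^2.$$
Finally, $\mathrm{LO}(\theta+\sigma\xi)$ is a subgradient of $h_\Omega$ at $\theta+\sigma\xi$. Its mean is therefore a subgradient of $\Phi$ at $\theta$, and $\Phi$ is differentiable by Lemma 2. □
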